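\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{\bf Sharp H\"older Exponents in Time for Value Functions of
Stochastic Control Systems with Unbounded Analytic Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a controlled stochastic evolution equation on a Hilbert space, with an
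analytic semigroup and a possibly degenerate Hilbert--Schmidt diffusion
coefficient. Chen and L\"u proved that the value function is Lipschitz in time,
away from the terminal time, when the data are Lipschitz in time and state. We
ask what remains if, in time, the diffusion is only $\alpha$-H\"older and the
drift and running cost are only $\gamma$-H\"older. In the state, the data are
Lipschitz and have second differences of order $\rho\in[1,2]$. For every
unbounded analytic generator we find the best H\"older exponent in time that is
valid for this whole class of data. Apart from the case $\rho=\alpha=\gamma=1$,
the Lipschitz estimate holds for the whole class if and only if
$\alpha>\rho/(2\rho-1)$ and $\gamma>1/(2\rho-1)$. For $\rho=2$ these thresholds
are $2/3$ and $1/3$, and infinite smoothness in the state does not lower them.
For bounded generators and $\rho=2$, it suffices that $\alpha>1/2$ and
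$\gamma>0$.
\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification}. 93E20, 49L20, 47D06.

\medskip

\noindent{\bf Key Words:} Value function, stochastic evolution equation,
analytic semigroup, time change, H\"older regularity

\section{Introduction}

Throughout, $T>0$ is fixed, $H$ and $\widetilde H\neq\{0\}$ are real separable
Hilbert spaces, and $W(\cdot)$ is a cylindrical Brownian motion in
$\widetilde H$ on a complete probability space $(\Omega,\mathcal F,\Prob)$. The
Hilbert--Schmidt operators from $\widetilde H$ to $H$ form the space
$\mathcal L_2^0$. Norms of vectors and operators are written $|\cdot|$, and
$\|\xi\|_p=(\E|\xi|^p)^{1/p}$. The letters $c$ and $C$ stand for positive
constants whose values may differ at each occurrence.

Let $A$ generate an analytic semigroup $\{S(t)\}_{t\ge0}$ on $H$, and let $U$ be
a complete separable metric space. The set $\mathcal U[t,T]$ of controls
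consists of the $U$-valued processes on $[t,T]$ that are progressively
measurable for the augmented filtration of $W(\cdot)$. For
$(t,\eta)\in[0,T]\times H$, the state is the mild solution of
\begin{equation}\label{system}
\begin{cases}
dX(s)=\big(AX(s)+a(s,X(s),u(s))\big)ds+b(s,X(s),u(s))dW(s),& s\in(t,T],\\
X(t)=\eta.
\end{cases}
\end{equation}
The cost and the value function are
$$
\cJ(t,\eta;u)=\E\Big(\int_t^Tf(s,X(s),u(s))ds+h(X(T))\Big),\qquad
V(t,\eta)=\inf_{u\in\mathcal U[t,T]}\cJ(t,\eta;u).
$$

Given $\rho\in[1,2]$ and $\alpha,\gamma\in(0,1]$, let $\cD(\rho,\alpha,\gamma)$
be the class of data $(U,a,b,f,h)$ that satisfy the next three assumptions. The
inequalities are required for all $t,t'\in[0,T]$, $x,x'\in H$ and $u\in U$, and
$h$ is regarded as constant in $(t,u)$.

\smallskip

{\bf (A1)} {\it The maps $a,b,f,h$ are continuous, with values in
$H,\mathcal L_2^0,\R,\R$ respectively. For $\varphi=a,b,f,h$,
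$$
|\varphi(t,x,u)-\varphi(t,x',u)|\le C|x-x'|,\qquad |\varphi(t,0,u)|\le C.
$$}

{\bf (A2)} {\it For $\varphi=a,b$,
$$
|\varphi(t,x+x',u)+\varphi(t,x-x',u)-2\varphi(t,x,u)|\le C|x'|^\rho .
$$
For $\varphi=f,h$, the same holds without the absolute value on the left.}

\smallskip

{\bf (A3)} {\it For $\varphi=a,f$,
\begin{align*}
|b(t,x,u)-b(t',x,u)|&\le C(1+|x|)|t-t'|^\alpha,\\
|\varphi(t,x,u)-\varphi(t',x,u)|&\le C(1+|x|)|t-t'|^\gamma .
\end{align*}}

For $\rho=1$, (A2) follows from (A1). For $\rho>1$, it holds when the
$x$-derivatives of the data are uniformly $(\rho-1)$-H\"older in $x$. No
nondegeneracy of $b$ is assumed.

We are concerned with the following property: for each $\delta\in(0,T)$ there is
$C_\delta$ such that
\begin{equation}\label{L}
|V(t,\eta)-V(t',\eta)|\le C_\delta(1+|\eta|^2)|t-t'|,\qquad
t,t'\in[0,T-\delta],\ \eta\in H.
\end{equation}
Estimates of this kind are hypotheses of nonsmooth verification theorems
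\cite{GSZ,CL}. In finite dimensions, the classical estimate gives only the
exponent $1/2$ in time. Buckdahn, Cannarsa and Quincampoix \cite{BCQ} obtained
local Lipschitz continuity and semiconcavity by a time change of the Brownian
motion, and Buckdahn, Huang and Li \cite{BHL} extended this to recursive costs
and obstacles. In infinite dimensions, Cannarsa and Frankowska \cite{CF} treated
deterministic parabolic systems. The work closest to ours is that of Chen and
L\"u \cite[Theorem 1.2]{CL}, who carried the time change over to analytic
semigroups and proved \eqref{L}. For general semigroups, see \cite{TZ} for an
estimate with exponent $1/2$ along the orbits of $S(\cdot)$, and \cite{FSW} for
regularity in the state. Time regularity for uniformly parabolic equations is
studied by other methods in \cite{CK}.

In \cite{BCQ,BHL,CL} the data are Lipschitz in time. The verification theorem of
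\cite{CL}, on the other hand, is formulated without that assumption, and for
controlled ordinary differential equations \eqref{L} needs no time regularity of
the data. This leads to our question: {\it how much time regularity does
\eqref{L} require, and how regular is $V$ when there is less?} We know of no
earlier answer.

The triple $(\rho,\alpha,\gamma)=(1,1,1)$ corresponds to the setting of
\cite{CL}. For any other triple, put
\begin{equation}\label{mu}
\nu=\min\Big\{\frac{\alpha}{\rho},\frac{2\gamma+1}{2\rho+1}\Big\}\in(0,1),
\qquad \mu=\frac12+\Big(\rho-\frac12\Big)\nu .
\end{equation}
Let $\varpi_\mu(k)$ be $k^\mu$, $k(1+|\log k|)$ or $k$, according as $\mu<1$,
$\mu=1$ or $\mu>1$.

\begin{theorem}\label{th1}
Let $A$ generate an analytic semigroup, let $(\rho,\alpha,\gamma)\ne(1,1,1)$,
and let the data belong to $\cD(\rho,\alpha,\gamma)$. For each $\delta\in(0,T)$
there is $C_\delta$ such that
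$$
|V(t,\eta)-V(t',\eta)|\le C_\delta(1+|\eta|^2)\,\varpi_\mu(|t-t'|),\qquad
t,t'\in[0,T-\delta],\ \eta\in H.
$$
\end{theorem}

The exponent cannot be improved for any unbounded generator, whatever its
spectrum.

\begin{theorem}\label{th2}
Let $A$ be unbounded and generate an analytic semigroup. Let
$(\rho,\alpha,\gamma)\ne(1,1,1)$ and $\mu\le1$. If $\mu<1$, let $\Lambda$ be any
positive function with $\Lambda(k)=o(k^\mu)$ as $k\downarrow0$. If $\mu=1$, let
$\Lambda(k)=k$. Then there are data in $\cD(\rho,\alpha,\gamma)$, with $U$
compact, and $\eta\in H$ such that
$$
\limsup_{k\downarrow0}\frac{|V(k,\eta)-V(0,\eta)|}{\Lambda(k)}=\infty .
$$
When $\nu=\alpha/\rho$, one can take $f=0$ and $a$ independent of time. When
$\nu=(2\gamma+1)/(2\rho+1)$, one can take $b$ independent of time.
\end{theorem}

Since $\mu>1$ means $\nu>1/(2\rho-1)$, the two theorems give a criterion that
includes the endpoints.

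\begin{corollary}\label{cor}
Let $A$ be unbounded and generate an analytic semigroup, and let
$(\rho,\alpha,\gamma)\ne(1,1,1)$. Then \eqref{L} holds for all data in
$\cD(\rho,\alpha,\gamma)$ if and only if
$$
\alpha>\frac{\rho}{2\rho-1}\qquad\mbox{and}\qquad\gamma>\frac1{2\rho-1}.
$$
\end{corollary}

In the two extreme cases,
$$
\mu=\min\Big\{\frac{1+\alpha}2,\frac{2+\gamma}3\Big\}\quad(\rho=1),\qquad
\mu=\min\Big\{\frac{2+3\alpha}4,\frac{4+3\gamma}5\Big\}\quad(\rho=2).
$$
Thus the Lipschitz dependence on time in \cite[Theorem 1.2]{CL} cannot be
replaced by H\"older dependence of any order less than one. One more derivative
in the state lowers the thresholds to $2/3$ and $1/3$. Further derivatives do
not lower them again.

\begin{theorem}\label{th3}
Let $A$ be unbounded and generate an analytic semigroup. Let $\rho=2$, and
suppose $\alpha<2/3$ or $\gamma<1/3$, so that $\mu<1$. There are data in
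$\cD(2,\alpha,\gamma)$ which are $C^\infty$ in $x$, with each $x$-derivative of
positive order bounded uniformly in $(t,x,u)$, and for which \eqref{L} fails.
More precisely,
$$
V(t_n+k_n,\eta_n)-V(t_n,\eta_n)\ge c\,k_n^\mu
$$
for a bounded sequence $\eta_n\in H$ and positive numbers $t_n,k_n\to0$.
\end{theorem}

For $\rho>1$, the thresholds in Corollary \ref{cor} are due to the
unboundedness of $A$. Indeed, strictly lower ones suffice in the bounded case,
and in particular in finite dimensions.

\begin{proposition}\label{bounded}
Let $A$ be bounded, $\alpha>1/\rho$ and $\gamma>2/\rho-1$. Then \eqref{L} holds
for all data in $\cD(\rho,\alpha,\gamma)$.
\end{proposition}

\begin{remark}
At $\mu=1$, Theorem \ref{th2} shows that some loss in Theorem \ref{th1} is
necessary. We do not claim that a full logarithm is needed, nor that the
thresholds in Proposition \ref{bounded} are optimal.
\end{remark}

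\begin{remark}
We do not use the verification theorem \cite[Theorem 1.1]{CL}. Besides
\eqref{L}, it needs a further hypothesis, such as the semiconcavity assumed in
\cite{GSZ}. To see this, take $H=\widetilde H=\R$, $U=[0,1]$, $A=a=f=0$, $b=u$
and $h(x)=|x|$, so that $V(t,x)=|x|$. The pair $(W,1)$ satisfies its hypotheses
with the triple $(0,\operatorname{sgn}W,0)$, but has positive cost.
\end{remark}

Section \ref{s2} proves Theorem \ref{th1} and Proposition \ref{bounded}.
Section \ref{s3} constructs the data of Theorems \ref{th2} and \ref{th3}.
Section \ref{s4} applies the estimates to a stochastic heat equation.

\section{Time regularity of the value function}\label{s2}

The time change comes from \cite{BCQ}, as does the comparison of two time
changes to bound a second difference. Its use with analytic semigroups comes
from \cite{CL}. Here we change time only on a short initial window, whose length
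is then adapted to the time increment.

We need the following known fact; see \cite[Theorem 2.22]{FGS} and
\cite[Subsection 3.1]{CL}.

\begin{lemma}\label{ref}
Assume {\rm(A1)}. The number $V(t,\eta)$ is unchanged if $W$ is replaced by any
cylindrical Brownian motion on $[t,T]$ that vanishes at $t$, and the infimum is
taken over the controls that are progressively measurable for its augmented
natural filtration.
\end{lemma}

Extend the data to $[-T,0)$ by their values at time $0$. By Lemma \ref{ref}, $V$
extends consistently to $[-T,T]\times H$. Put $R=1+|\eta|$. Then
$|V(t,\eta)|\le CR$.

\begin{proposition}\label{second}
Assume {\rm(A1)--(A3)}. Let $\delta\in(0,T)$, $t\in[-T/2,T-\delta/2]$,
$0<L\le\min\{1,\delta/4\}$, $0<\e\le1/2$ and $l=\e L$. Then
\begin{multline}\label{sd}
V(t-(2+\e)l,\eta)+V(t+(2-\e)l,\eta)-2V(t,\eta)\\
\le C_\delta R^2\big(\e^\rho L^{1/2}+l^\alpha L^{1/2}+l^\gamma L\big).
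\end{multline}
If $A$ is bounded, $\e^\rho L^{1/2}$ can be replaced by $\e^\rho L^{\rho/2}$.
\end{proposition}

\begin{proof}
Let $W$ now be a cylindrical Brownian motion on $[t,T]$ vanishing at $t$, and
fix a control $u$ for its filtration. No constant below depends on $u$. The
argument has five steps.

\smallskip

{\bf Step 1}. We first change time. Let $I=[t,t+L)$. For $|\theta|\le1/2$ and
$j=0,1,2$, put
$$
m_\theta=1+\theta\one_I,\qquad
\tau_\theta(r)=T-\int_r^Tm_\theta(s)^2ds,\qquad
G^j_\theta(r,s)=m_\theta(s)^jS\big(\tau_\theta(r)-\tau_\theta(s)\big).
$$
Then $\tau_\e(t)=t-(2+\e)l$ and $\tau_{-\e}(t)=t+(2-\e)l$. The formula
$W_\theta(\tau_\theta(r))=\int_t^rm_\theta\,dW$ defines a cylindrical Brownian
motion on $[\tau_\theta(t),T]$. Its filtration at time $\tau_\theta(r)$ is that
of $W$ at time $r$. Drive the system from $(\tau_\theta(t),\eta)$ by $W_\theta$
and $u\circ\tau_\theta^{-1}$, and let $X_\theta(r)$ be the state at time
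$\tau_\theta(r)$. A change of variables gives
\begin{equation}\label{Xtheta}
\begin{split}
X_\theta(r)=G^0_\theta(r,t)\eta
&+\int_t^rG^2_\theta(r,s)\,a(\tau_\theta(s),X_\theta(s),u(s))ds\\
&+\int_t^rG^1_\theta(r,s)\,b(\tau_\theta(s),X_\theta(s),u(s))dW(s).
\end{split}
\end{equation}
By Lemma \ref{ref},
\begin{equation}\label{Jtheta}
V(\tau_\theta(t),\eta)\le J_\theta:=
\E\Big(\int_t^Tm_\theta(s)^2f(\tau_\theta(s),X_\theta(s),u(s))ds
+h(X_\theta(T))\Big).
\end{equation}

For $s<r$, let $d$ be the length of $[s,r]\cap I$. Then
$$
\tau_\theta(r)-\tau_\theta(s)=r-s+(2\theta+\theta^2)d\ge(r-s)/4.
$$
Analyticity gives $|A^iS(r)|\le Cr^{-i}$ for $0<r\le2T$ and $i\le2$. Hence
$|\partial_\theta^iG_\theta^0(r,s)|\le Cd/(r-s)$ for $i=1,2$. Consequently, for
these $i$,
\begin{equation}\label{kernel}
|G^j_\theta(r,s)|\le C,\qquad
|\partial_\theta^iG^j_\theta(r,s)|\le C\one_I(s),\qquad
|\partial_\theta^iG^0_\theta(r,t)|\le C\Gamma(r),
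\end{equation}
where $\Gamma(r)=\min\{1,L/(r-t)\}+L^{1/2}$. Note that
\begin{equation}\label{Gamma}
L^{1/2}\le\Gamma\le2,\qquad |\Gamma|_{L^2(t,T)}\le CL^{1/2},\qquad
\Gamma(T)\le C_\delta L^{1/2}.
\end{equation}

Two standard facts will be used repeatedly. For $p\ge2$ we have
$\|\int\phi\,dW\|_p\le C(\int\|\phi\|_p^2ds)^{1/2}$. Also, by Gronwall's
inequality, a bounded function $D\ge0$ satisfies
\begin{equation}\label{gronwall}
D(r)\le B(r)+C|D|_{L^2(t,r)}\ \ \forall r
\quad\Longrightarrow\quad D(r)\le B(r)+C'|B|_{L^2(t,T)}\ \ \forall r.
\end{equation}

\smallskip

{\bf Step 2}. Next we remove the time shift from the data. Define $Y_\theta$ and
$\widehat J_\theta$ as $X_\theta$ and $J_\theta$, but with the first argument
$\tau_\theta(s)$ of $a,b,f$ replaced by $s$. The usual contraction argument
gives existence and $\|X_\theta(r)\|_4+\|Y_\theta(r)\|_4\le CR$. Moreover,
$\widehat J_0=J_0=\cJ(t,\eta;u)$.

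For $\theta=\pm\e$ we have $|\tau_\theta(s)-s|\le3l\one_I(s)$. By (A3), the
replacement changes the drift integral in \eqref{Xtheta} by at most
$CRl^\gamma L$ in the norm $\|\cdot\|_2$, and the stochastic integral by at most
$CRl^\alpha L^{1/2}$. Using (A1) and \eqref{gronwall}, and then (A3) for $f$, we
get
\begin{equation}\label{shift}
\sup_r\|X_{\pm\e}(r)-Y_{\pm\e}(r)\|_2+|J_{\pm\e}-\widehat J_{\pm\e}|
\le CR\big(l^\alpha L^{1/2}+l^\gamma L\big).
\end{equation}

\smallskip

{\bf Step 3}. We estimate the differences of $Y_\theta$. By \eqref{kernel} and
(A1), the function $D(r)=\|Y_{\pm\e}(r)-Y_0(r)\|_4$ satisfies
$D(r)\le CR\e\Gamma(r)+C|D|_{L^2(t,r)}$. So \eqref{Gamma} and \eqref{gronwall}
give
\begin{equation}\label{first}
\|Y_{\pm\e}(r)-Y_0(r)\|_4\le CR\e\Gamma(r).
\end{equation}

Put $Z=Y_\e+Y_{-\e}-2Y_0$ and $\varphi_\theta(s)=\varphi(s,Y_\theta(s),u(s))$.
Apply (A2) at the midpoint of $Y_\e$ and $Y_{-\e}$, and then (A1). For
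$\varphi=a,b$ this yields
\begin{equation}\label{mid}
|\varphi_\e+\varphi_{-\e}-2\varphi_0|\le C|Y_\e-Y_{-\e}|^\rho+C|Z|.
\end{equation}
For $\varphi=f,h$ it yields the same bound without the absolute value on the
left. For $G=G^1,G^2$, we have
\begin{equation}\label{product}
\begin{split}
G_\e\varphi_\e+G_{-\e}\varphi_{-\e}-2G_0\varphi_0
={}&G_0(\varphi_\e+\varphi_{-\e}-2\varphi_0)\\
&+(G_\e+G_{-\e}-2G_0)\varphi_0
+\sum_{\pm}(G_{\pm\e}-G_0)(\varphi_{\pm\e}-\varphi_0).
\end{split}
\end{equation}
By \eqref{kernel} and \eqref{first}, the second line has $\|\cdot\|_2$-norm at
most $CR\e^2\one_I(s)$. Since $2\rho\le4$, we can use \eqref{first} in
\eqref{mid}, and obtain
$$
\|Z(r)\|_2\le CR\e^2\Gamma(r)+CR^2\e^\rho|\Gamma^\rho|_{L^2(t,T)}
+C\Big(\int_t^r\|Z(s)\|_2^2ds\Big)^{1/2}.
$$
As $\Gamma^\rho\le2\Gamma$, it follows from \eqref{Gamma} and \eqref{gronwall}
that
\begin{equation}\label{Z}
\|Z(r)\|_2\le CR^2\e^\rho\Gamma(r).
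\end{equation}

\smallskip

{\bf Step 4}. We turn to the cost. Let
$B(r)=\|Z(r)\|_2+R^2\e^\rho\Gamma(r)^\rho$. Use \eqref{product} with
$G_\theta=m_\theta^2$ and $\varphi=f$, and the one-sided form of \eqref{mid} for
$f$ and $h$. This gives
\begin{equation}\label{cost}
\widehat J_\e+\widehat J_{-\e}-2\widehat J_0
\le C\int_t^TB(r)dr+CB(T)+CR\e^2L.
\end{equation}
By \eqref{Gamma} and \eqref{Z}, the right side is at most
$C_\delta R^2\e^\rho L^{1/2}$. Combine this with \eqref{Jtheta} and
\eqref{shift}, and take the infimum over $u$. This proves \eqref{sd}.

\smallskip

{\bf Step 5}. If $A$ is bounded, absorb it into $a$, so that
$G^j_\theta=m_\theta^j$. Then \eqref{first} and \eqref{cost} hold with
$\Gamma\equiv L^{1/2}$. Since $m_\theta$ is affine in $\theta$, the second line
of \eqref{product} now has norm at most $CR\e^2L^{1/2}\one_I$ for $G=G^1$. Its
stochastic integral thus has norm at most $CR\e^2L$. The same bound holds for
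the Lebesgue integral of the second line with $G=G^2$. Therefore
$$
\|Z(r)\|_2\le CR^2(\e^2L+\e^\rho L^{\rho/2})\le CR^2\e^\rho L^{\rho/2},
$$
and we conclude as in Step 4.
\end{proof}

To pass to first differences, we use a one-sided version, with unequal steps, of
the classical doubling argument of Marchaud.

\begin{lemma}\label{marchaud}
Let $\nu\in(0,1)$, $\mu>0$ and $0<k_0\le2^{-1/\nu}$ be arbitrary. Suppose that
$g:[-3k_0,3k_0]\to[-M,M]$ satisfies
$$
g\big(t-(2+k^\nu)l\big)+g\big(t+(2-k^\nu)l\big)-2g(t)\le Mk^\mu
$$
whenever $0<k\le k_0$, $k/3\le l\le k$, and the three points lie in its domain.
Then $g(0)-g(\pm k)\le CM\varpi_\mu(k)$ for $0<k\le k_0$, where $C$ depends only
on $\nu,\mu,k_0$.
\end{lemma}

\begin{proof}
Fix a sign and let $D(k)=(g(0)-g(\pm k))^+/k$. Take $t=\pm k$,
$l=k/(2\pm k^\nu)$ and $k'=4l$. The hypothesis becomes
$g(0)+g(\pm k')-2g(\pm k)\le Mk^\mu$. Since $k'/(2k)\le1+k^\nu$, this implies
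$$
D(k)\le(1+k^\nu)D(k')+Mk^{\mu-1}.
$$
Iterate $k\mapsto k'$ until the first value that exceeds $k_0$. As
$8/5\le k'/k\le8/3$, that value is at most $3k_0$, and there $D\le2M/k_0$. The
earlier values $k^{(j)}$ grow geometrically. Hence
$\prod_j(1+(k^{(j)})^\nu)\le C$ and
$\sum_j(k^{(j)})^{\mu-1}\le C\varpi_\mu(k)/k$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Take $\e=k^\nu$ and $L=l/\e\le k^{1-\nu}$ in \eqref{sd}, where $k/3\le l\le k$.
The three terms in the bracket are bounded by the powers of $k$ with exponents
\begin{equation}\label{exponents}
\rho\nu+\frac{1-\nu}2,\qquad\alpha+\frac{1-\nu}2,\qquad\gamma+1-\nu.
\end{equation}
By \eqref{mu}, the first equals $\mu$ and the others are at least $\mu$. Choose
$k_0$ small, depending on $\delta$ and $\nu$. For every $t_0\in[0,T-\delta]$,
Lemma \ref{marchaud} then applies to $g=V(t_0+\cdot,\eta)$ with
$M=C_\delta R^2$. The choices $t_0=t$ and $t_0=t'$ give the assertion for
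$|t-t'|\le k_0$. For larger increments it follows from $|V|\le CR$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{bounded}]
In place of \eqref{mu}, choose $\nu$ with
$2/\rho-1<\nu<\min\{2\alpha-1,\gamma\}$. By the last assertion of Proposition
\ref{second}, the first exponent in \eqref{exponents} becomes $\rho(1+\nu)/2$.
All three exponents now exceed $1$. Repeat the previous proof with $\mu$ equal
to their minimum.
\end{proof}

\section{Sharpness of the exponents}\label{s3}

In this section $A$ is unbounded. A rough initial state then has a rapidly
moving orbit, which acts as a precise clock for the time elapsed since the
start. The data compare this clock with the actual time, and the noise passes
any discrepancy to a coordinate that does not decay.

\subsection{An auxiliary scalar control problem}

Choose $e\in D(A)$ and $e^*\in D(A^*)$ with $\ip{e}{e^*}=1$, which is possible
because both domains are dense. Put
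$$
Qx=x-\ip{x}{e^*}e,\qquad H_1=QH=\{e^*\}^\perp,\qquad
Fx=-\ip{x}{e^*}QAe-\ip{x}{A^*e^*}e.
$$
The operator $F$ is bounded, and $A_1:=A+F=QAQ$. So $A_1$ is unbounded and
generates an analytic semigroup $S_1(\cdot)$. Since $A_1e=0$ and the range of
$A_1$ lies in $H_1$, this semigroup fixes $e$ and leaves $H_1$ invariant.

Fix a unit vector $\tilde e\in\widetilde H$, and let $w=\ip{W}{\tilde e}$. All
our examples have the form
\begin{equation}\label{form}
a(s,x,u)=Fx+a_0(s,u)e,\qquad b(s,x,u)=\beta(s,Qx,u)\ip{\cdot}{\tilde e}\,e,
\end{equation}
with scalar functions $a_0$ and $\beta$. For $\eta\in H_1$, the state is
$X(s)=S_1(s-t)\eta+z(s)e$, where $z=\ip{X}{e^*}$ satisfies
\begin{equation}\label{scalar}
dz(s)=a_0(s,u(s))ds+\beta\big(s,S_1(s-t)\eta,u(s)\big)dw(s),\qquad z(t)=0.
\end{equation}

The next two lemmas provide the clocks. Superposing vectors that live on
lacunary time scales is an idea from the proof of Baillon's theorem on maximal
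regularity; see \cite{EG}.

\begin{lemma}\label{packet}
There are $c_0,C>0$ such that, for some arbitrarily small $\lambda\in(0,T]$, one
can find $\xi\in H_1$ with
$$
|A_1S_1(\lambda)\xi|\ge\frac{c_0}{\lambda},\qquad
|A_1^jS_1(r)\xi|\le\frac{C\lambda}{(\lambda+r)^{j+1}}\quad
(0\le r\le2T,\ j=0,1,2).
$$
\end{lemma}

\begin{proof}
By Hille's theorem \cite[Chapter 2, Theorem 5.3]{Pazy}, the generator of a
semigroup that is differentiable for $r>0$ is bounded if
$\limsup_{r\downarrow0}r|A_1S_1(r)|<\exp(-1)$. If $r^2|A_1^2S_1(r)|$ tended to
$0$, integration would give $r|A_1S_1(r)|\to0$, and $A_1$ would be bounded.
Hence, for some $c_0>0$, there are arbitrarily small $\lambda$ and unit vectors
$\xi_0$ with $|A_1^2S_1(2\lambda)\xi_0|\ge c_0\lambda^{-2}$. Take
$\xi=\lambda A_1S_1(\lambda)\xi_0$. The upper bounds follow from analyticity.
\end{proof}

\begin{lemma}\label{clock}
Let positive numbers $\bar L_n$ be given. There are $\eta\in H_1$, a bounded
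sequence $\psi_n\in H$, and numbers $0<L_n\le\bar L_n$ with
$L_{n+1}\le4^{-n}L_n$ such that the following holds. If $y(r)=S_1(r)\eta$ and
$\omega_n(r)=\ip{y(r)}{\psi_n}$, then for all large $n$,
$$
|\omega_n'|\le Cn^{-2/3}L_n^{-1}\ \mbox{ on }[0,T],\qquad
\omega_n'\ge c\,n^{-2/3}L_n^{-1}\ \mbox{ on }[0,2L_n].
$$
\end{lemma}

\begin{proof}
Take pairs $(\lambda_n,\xi_n)$ from Lemma \ref{packet} with
$\lambda_n\le\bar L_n$ and $\lambda_{n+1}\le4^{-n}\lambda_n$. We have
$\sum n^{-4/3}|\xi_n|^2<\infty$. So the series $\sum\pm n^{-2/3}\xi_n$, with
independent symmetric signs, converges almost surely in $H_1$. Fix signs for
which it converges, and call the sum $\eta$.

For $j=1,2$ and $\lambda_n\le r\le2T$,
$$
\lambda_n^j\sum_{m\ne n}|A_1^jS_1(r)\xi_m|
\le C\sum_{m\ne n}\min\Big\{\frac{\lambda_m}{\lambda_n},
\frac{\lambda_n}{\lambda_m}\Big\}\le C4^{-n}.
$$
Thus, for large $n$ and these $j$ and $r$,
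$$
|y^{(j)}(r)|\le Cn^{-2/3}\lambda_n^{-j},\qquad
|y'(\lambda_n)|\ge\tfrac12c_0n^{-2/3}\lambda_n^{-1}.
$$
Put $\psi_n=S_1(\lambda_n)^*y'(\lambda_n)/|y'(\lambda_n)|$. Then
$\omega_n'(r)=\ip{y'(\lambda_n+r)}{y'(\lambda_n)}/|y'(\lambda_n)|$. Both
assertions follow with $L_n=c_1\lambda_n$, for a small constant $c_1\in(0,1)$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

\begin{proof}
{\bf Step 1}. We fix the scales. If $\mu=1$, let $\bar L_n=1$. If $\mu<1$,
choose $\bar L_n$ so that
\begin{equation}\label{Lambda}
\Lambda(k)\le n^{-2}k^\mu\qquad\mbox{for }0<k\le(n\bar L_n)^{1/(1-\nu)}.
\end{equation}
Apply Lemma \ref{clock}, and define $k_n$ and $d_n$ by
\begin{equation}\label{scales}
L_n=n^{-1}k_n^{1-\nu},\qquad d_n=n^{-2/3}k_n/L_n=n^{1/3}k_n^\nu .
\end{equation}
The sequence $k_n$ decreases. Each of $L_n$, $d_n$ and $k_n/L_n$ tends to zero
faster than every power of $1/n$. We use only indices $n\ge n_0$, with $n_0$
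large. Lemma \ref{clock} now reads
\begin{equation}\label{speed}
|\omega_n'|/d_n\le C/k_n\ \mbox{ on }[0,T],\qquad
\omega_n'/d_n\ge c/k_n\ \mbox{ on }[0,2L_n].
\end{equation}

We shall construct data for which $V(0,\eta)=0$ and, with $p=1$ or $p=2$,
\begin{equation}\label{goal}
V(k,\eta)\le-c\,k\Big(\sum_{n=n_0}^N\frac1n\,k_n^{p(\mu-1)}\Big)^{1/p},
\qquad N\ge n_0,\quad0<k\le c_*k_N.
\end{equation}
Here $c_*\in(0,1)$ is a constant. This proves the theorem. For $\mu=1$, it gives
$|V(k,\eta)|/k\to\infty$, because $\sum1/n$ diverges. For $\mu<1$, the last term
of the sum and \eqref{Lambda} give $|V(k,\eta)|\ge cN\Lambda(k)$ at $k=c_*k_N$.

Two observations will verify the assumptions.
\begin{itemize}
\item[(i)] Let $\phi:\R\to\R$ be bounded, with a bounded Lipschitz derivative.
The functions $x\mapsto d_n^\rho\phi((\ip{x}{\psi_n}-r)/d_n)$ are Lipschitz,
uniformly in $n$ and $r\in\R$. Their second differences are bounded by
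$Cd_n^\rho\min\{1,|x'|^2/d_n^2\}\le C|x'|^\rho$.
\item[(ii)] Let $0<\theta\le1$ and $l>0$. If $|g|\le Cl^\theta$ and
$|g'|\le Cl^{\theta-1}$ on an interval, then $g$ is $\theta$-H\"older with
constant $2C$. A sum of such functions with disjoint supports, and possibly
different $l$, is $\theta$-H\"older with constant $4C$.
\end{itemize}

\smallskip

{\bf Step 2}. Suppose $\nu=\alpha/\rho$. Let $U$ be a single point, and fix a
nonzero $\chi\in C_c^\infty(1,2)$. In \eqref{form}, take $a_0=0$ and
$$
\beta(s,x)=\sum_{n\ge n_0}\chi(s/L_n)\,k_n^\alpha
\sin\frac{\omega_n(s)-\ip{x}{\psi_n}}{d_n}.
$$
Let $f=0$ and $h(x)=-|\ip{x}{e^*}|$, which is concave and Lipschitz. The terms
of the sum have disjoint supports in $s$, and
$k_n^\alpha=k_n^{\rho\nu}\le d_n^\rho$. By \eqref{speed}, the $s$-derivative of
the $n$th term is bounded by $Ck_n^{\alpha-1}$. So (i) and (ii) show that the
data belong to $\cD(\rho,\alpha,\gamma)$.

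By \eqref{scalar}, $z(T)$ is a centered Gaussian variable, and
$$
V(k,\eta)=-\Big(\frac2\pi\int_k^T\beta(s,y(s-k))^2ds\Big)^{1/2}.
$$
In particular $V(0,\eta)=0$. Let $k\le c_*k_N$, $n\le N$ and $s\in[L_n,2L_n]$.
If $c_*$ is small, \eqref{speed} shows that
$(\omega_n(s)-\omega_n(s-k))/d_n\in[ck/k_n,1]$. The integral is therefore at
least $ck^2\sum_{n=n_0}^NL_nk_n^{2\alpha-2}$. Since $1-\nu+2\alpha=2\mu$, this
is \eqref{goal} with $p=2$.

\smallskip

{\bf Step 3}. From now on, $\nu=(2\gamma+1)/(2\rho+1)$. Then
$\mu=1+\gamma-\nu=2\rho\nu-\gamma$. The controller will be able to buy noise, at
a price that leaves no profit when the system starts at time $0$. Let
$\phi(r)=\sin^2(r^+)$, and put
\begin{gather*}
\beta_n(x)=d_n^\rho\,\phi\Big(\frac{\ip{x}{\psi_n}-\omega_n(L_n)}{d_n}\Big),
\qquad K_n=d_n^{2\rho}k_n^{-\gamma}=n^{2\rho/3}k_n^\mu,\\
g_n(s)=\frac{\beta_n(y(s))^2}{2K_n}
=\frac{k_n^\gamma}2\,\phi^2\Big(\frac{\omega_n(s)-\omega_n(L_n)}{d_n}\Big).
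\end{gather*}
By \eqref{speed}, $g_n$ vanishes on $[0,L_n]$ and $|g_n'|\le Ck_n^{\gamma-1}$.
By (ii), the $g_n$ are uniformly $\gamma$-H\"older.

For large $n_0$, the sequence $(K_n)_{n\ge n_0}$ decreases to $0$. Take a smooth
nondecreasing function $\Theta$, equal to $0$ on $(-\infty,1/2]$ and to $1$ on
$[1,\infty)$, and set
$$
K(s)=\sum_{n\ge n_0}(K_n-K_{n+1})\Theta(s/L_n).
$$
This function is nondecreasing, positive for $s>0$, and equal to $K_n$ on
$[L_n,2L_n]$. It follows that
\begin{equation}\label{price}
\frac{\beta_n(y(s))^2}{2K(s)}\le g_n(s),\qquad0<s\le T.
\end{equation}
We have $K_n/L_n=n^{1+2\rho/3}k_n^\gamma\le CL_n^\gamma$. So the derivatives of
the terms of $K$ satisfy (ii) with $l=L_n$ and $\theta=\gamma$. Hence
$K\in C^1[0,T]$, and $K'$ is $\gamma$-H\"older.

Let $U=\{n_0,n_0+1,\dots,\infty\}\times[-1,1]$, the first factor being the
one-point compactification. Put $\beta_\infty=g_\infty=0$ and
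$$
\Phi(s,z)=\max_{|\zeta|\le1}\big(\zeta z-\tfrac12K(s)\zeta^2\big).
$$
For $u=(n,\zeta)\in U$, define
$$
a_0=K'(s)\zeta,\qquad\beta=\beta_n(x),\qquad
f=\tfrac12K'(s)\zeta^2+g_n(s),\qquad h(x)=-\Phi(T,\ip{x}{e^*}).
$$
These data are continuous, since $\beta_n$ and $g_n$ tend to zero uniformly. The
function $h$ is concave and Lipschitz. By (i) and the bounds above, the data
belong to $\cD(\rho,\alpha,\gamma)$, and $b$ does not depend on time.

\smallskip

{\bf Step 4}. We show that $V(0,\eta)=0$. For $s>0$, the function $\Phi$ is
$C^1$, its derivative $\Phi_z$ is the projection of $z/K(s)$ onto $[-1,1]$, and
$\Phi_s=-K'\Phi_z^2/2$. Hence
$$
\Phi_s+K'\zeta\,\Phi_z\le\tfrac12K'\zeta^2,\qquad\Phi_{zz}\le1/K,
$$
the latter in the sense of distributions. Both inequalities are preserved by
mollification in $z$. Fix any control and $s_0>0$. Apply It\^o's formula to the
mollified function on $[s_0,T]$, use \eqref{price}, and remove the
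mollification. This gives
$$
\E\Phi(T,z(T))\le\E\Phi(s_0,z(s_0))+\E\int_{s_0}^Tf\,ds.
$$
Since $0\le\Phi(s,z)\le|z|$, the first term on the right vanishes as
$s_0\downarrow0$. So $\cJ(0,\eta;u)\ge0$. The control $(\infty,0)$ has cost
zero.

\smallskip

{\bf Step 5}. Finally, start at time $k\le c_*k_N$. For $n_0\le n\le N$, let
$$
E_n=\{s\in[L_n,2L_n]:g_n(s-k)>g_n(s)\},\qquad
q(s)=\sum_{n=n_0}^N\one_{E_n}(s)\frac{\beta_n(y(s-k))}{K_n}.
$$
For large $n_0$, \eqref{scales} gives
$$
\int_k^Tq^2ds\le\sum_{n\ge n_0}\frac{L_nk_n^\gamma}{K_n}
=\sum_{n\ge n_0}n^{-1-2\rho/3}\le\frac12 .
$$
Let $\vartheta$ be the first time at which $|\int_k^sq\,dw|=1$, with
$\vartheta=\infty$ if there is none. By Doob's inequality,
$\Prob(\vartheta>T)\ge1/2$. Use the control whose second component is
$\zeta(s)=\int_k^{s\wedge\vartheta}q\,dw$. Its first component is $n$ when
$s\in E_n$ and $s<\vartheta$, and is $\infty$ otherwise.

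Equation \eqref{scalar} becomes $dz=K'\zeta\,ds+K\,d\zeta$. So $z=K\zeta$, and
by It\^o's formula,
$$
\E\Phi(T,z(T))=\tfrac12\E\big(K(T)\zeta(T)^2\big)
=\tfrac12\E\int_k^T\big(K'\zeta^2+Kq^2\one_{\{s<\vartheta\}}\big)ds.
$$
On $E_n$ we have $Kq^2/2=g_n(s-k)$. Consequently,
\begin{equation}\label{gain}
\begin{split}
V(k,\eta)&\le-\sum_{n=n_0}^N\int_{E_n}\Prob(s<\vartheta)
\big(g_n(s-k)-g_n(s)\big)ds\\
&\le-\frac12\sum_{n=n_0}^N\int_{L_n}^{2L_n}\big(g_n(s-k)-g_n(s)\big)^+ds.
\end{split}
\end{equation}

On $[L_n,2L_n]$, the argument of $\phi^2$ in $g_n$ increases from $0$ at a speed
between $c/k_n$ and $C/k_n$. The derivative of $\sin^4$ is at most $-c$ on
$[2\pi/3,5\pi/6]+\pi\mathbb Z$. So, for small $c_*$ and large $n_0$, the
interval $[L_n,2L_n]$ contains at least $cL_n/k_n$ disjoint intervals of length
$2c_*k_n$ on which $g_n'\le-ck_n^{\gamma-1}$. On the right half of each of them,
$g_n(s-k)-g_n(s)\ge ck\,k_n^{\gamma-1}$. The $n$th integral in the last line of
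\eqref{gain} is thus at least
$$
ck\,L_nk_n^{\gamma-1}=ck\,n^{-1}k_n^{\mu-1}.
$$
This is \eqref{goal} with $p=1$.
\end{proof}

\begin{remark}
Both examples satisfy {\rm(A3)} without the factor $1+|x|$. In Step 3, $K'$ is
even Lipschitz when $\gamma>1-\nu$, because $K_n/L_n^2$ is then bounded. For
$\rho=1$ this means $\gamma>2/5$. So \eqref{L} can fail when $a$ and $b$ satisfy
all the assumptions of \cite[Theorem 1.2]{CL}, and the running cost alone is
merely H\"older in time, with an exponent arbitrarily close to $1$.
\end{remark}

\subsection{Proof of Theorem \ref{th3}}

The coefficients above oscillate rapidly in the state. To obtain smooth data, we
instead let the controller announce a reading of the clock, and we penalize
errors.

\begin{proof}
{\bf Step 1}. Take pairs $(\lambda_n,\xi_n)$ from Lemma \ref{packet} with
$\lambda_{n+1}\le\lambda_n/4$. Put $\eta_n=S_1(\lambda_n)\xi_n$ and
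$y_n(r)=S_1(r)\eta_n$. Then $|y_n'(0)|\ge c_0/\lambda_n$ and
$|y_n''|\le C/\lambda_n^2$. So, with $L_n=c_1\lambda_n$ and $c_1$ small, there
is $c_2>0$ such that
\begin{equation}\label{sep}
|y_n(r)-y_n(r')|\ge c_2|r-r'|/L_n,\qquad r,r'\in[0,3L_n].
\end{equation}
Moreover, $|y_n(r)|\le CL_n/(L_n+r)$ on $[0,T]$.

Let $\chi:H\to[0,1]$ be a smooth function of $|x|^2$, equal to $0$ for
$|x|\le c_2/16$ and to $1$ for $|x|\ge c_2/8$. By \eqref{sep},
\begin{equation}\label{on}
\chi(y_n(r))=1\ \mbox{ on $[0,3L_n]$, outside a set of measure at most $L_n/4$.}
\end{equation}
There is also a constant $M\ge3$ with $\chi(y_n(r))=0$ for $ML_n\le r\le T$. Put
$t_n=ML_n$ and $k_n=L_n^{1/(1-\nu)}$. The windows $[t_n,t_n+ML_n]$ are disjoint.
Choose $n_0$ so that $k_n\le L_n/4$ and $3ML_n\le T/2$ for $n\ge n_0$.

Let $U=\{(m,r,\zeta):m\in\mathbb N,\ m\ge n_0,\ 0\le r\le ML_m,\ \zeta=\pm1\}$,
a closed subset of $\R^3$. Fix a nonnegative $\kappa\in C_c^\infty(T/2,T)$ with
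integral $1$. Take $a_0=0$, $h=0$ and
\begin{align*}
\beta(s,x,u)&=\chi(x)\exp\big(-|x-y_m(r)|^2-|s-t_m-r|^\alpha\big),\\
f(s,x,u)&=\chi(Qx)|s-t_m-r|^\gamma+\kappa(s)\zeta\ip{x}{e^*}.
\end{align*}
These data belong to $\cD(2,\alpha,\gamma)$ and have the stated smoothness.

\smallskip

{\bf Step 2}. Start from $\eta_n$ at a time $t\in\{t_n,t_n+k_n\}$, and let
$\bar\beta(s)=\chi(y_n(s-t))$. Along any trajectory, $0\le\beta\le\bar\beta$.
The function $\bar\beta$ vanishes on $[T/2,T]$, so $z$ is constant there. The
number $\sigma^2=\int_t^T\bar\beta^2ds\in[L_n,ML_n]$ is the same for both
starting times. Every control satisfies
\begin{equation}\label{reduced}
\cJ(t,\eta_n;u)\ge\E\int_t^T\bar\beta(s)\,|s-t_{m(s)}-r(s)|^\gamma ds-\E|z(T)|,
\end{equation}
with equality if $\zeta z=-|z|$. For $t=t_n$, choose such a $\zeta$, together
with $m=n$ and $r(s)=\min\{s-t_n,ML_n\}$. Then $\beta=\bar\beta$ and the
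integral vanishes. Hence
\begin{equation}\label{ontime}
V(t_n,\eta_n)\le-\sqrt{2/\pi}\,\sigma .
\end{equation}

\smallskip

{\bf Step 3}. Let $t=t_n+k_n$. Let $s\in[t,t+L_n]$ satisfy $\bar\beta(s)=1$. We
claim that every $u=(m,r,\zeta)\in U$ obeys
\begin{equation}\label{penalty}
|s-t_m-r|^\gamma+L_n^{-1/2}\big(1-\beta(s,y_n(s-t),u)^2\big)
\ge cL_n^{-1/2}k_n^{2\nu}.
\end{equation}
If $|s-t_m-r|\ge k_n/2$, the left side is at least
$c(k_n^\gamma+L_n^{-1/2}k_n^\alpha)$. By \eqref{mu} with $\rho=2$, one of the
two terms in this bracket equals $L_n^{-1/2}k_n^{2\nu}$. Otherwise,
$t_m+r\in(t_n,t_n+2L_n)$. This forces $m=n$ and $r<2L_n$, and we have
$r-(s-t)>k_n/2$. By \eqref{sep},
$|y_n(s-t)-y_n(r)|\ge ck_n/L_n=ck_n^\nu$, which again gives \eqref{penalty}.

For $0<\e\le L_n$ and a standard normal variable $\mathcal N$, let
$$
\Psi(s,z)=\E\big|z+\sqrt{v(s)}\,\mathcal N\big|,\qquad
v(s)=\e+\int_s^T\bar\beta(s')^2ds'.
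$$
Then $\Psi_s+\frac12\bar\beta^2\Psi_{zz}=0$ and $\Psi(T,z)\ge|z|$. Also,
$\Psi_{zz}(s,\cdot)/2$ is the centered Gaussian density with variance $v(s)$.
For any control, It\^o's formula and \eqref{reduced} give
$$
\cJ(t,\eta_n;u)+\sqrt{\frac{2(\sigma^2+\e)}\pi}
\ge\E\int_t^T\Big(\bar\beta\,|s-t_m-r|^\gamma
+\frac12\Psi_{zz}(s,z(s))(\bar\beta^2-\beta^2)\Big)ds.
$$
The integrand is nonnegative. For $s\le t+L_n$, \eqref{on} gives
$L_n\le v(s)\le(M+1)L_n$. So $\Psi_{zz}(s,z(s))\ge cL_n^{-1/2}$ on the event
$\{|z(s)|\le2\sigma\}$. This event has probability at least $3/4$, because
$\E z(s)^2\le\sigma^2$. By \eqref{on} and \eqref{penalty}, the right side is
therefore at least $cL_n^{1/2}k_n^{2\nu}=ck_n^\mu$. Let $\e\downarrow0$, take
the infimum over $u$, and compare with \eqref{ontime}.
\end{proof}

\section{An illustrative example}\label{s4}

Let $\cO\subset\R^d$ be a smooth bounded domain, $H=L^2(\cO)$, $U$ a compact
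metric space, and $w$ a scalar Brownian motion. We look at the system
$$
\begin{cases}
dy=\big(\Delta y+\tilde a(s,y,u)\big)ds+\tilde b(s,y,u)dw(s)
&\mbox{in }(t,T]\times\cO,\\
y=0&\mbox{on }(t,T]\times\partial\cO,\\
y(t)=\eta&\mbox{in }\cO,
\end{cases}
$$
with the cost
$$
\E\Big(\int_t^T\int_\cO\tilde f(s,y(s),u(s))\,dx\,ds
+\int_\cO\tilde h(y(T))\,dx\Big).
$$
The real functions $\tilde a,\tilde b,\tilde f$ on $[0,T]\times\R\times U$ and
$\tilde h$ on $\R$ are subject to one or both of the following conditions.

\smallskip

{\bf (B1)} {\it They are continuous, and uniformly Lipschitz in the state
variable $r\in\R$. In time, $\tilde b$ is $\alpha$-H\"older and
$\tilde a,\tilde f$ are $\gamma$-H\"older, with constants $C(1+|r|)$.}

\smallskip

{\bf (B2)} {\it The functions $\tilde a,\tilde b$ are affine in $r$. For some
$C$, the functions $\tilde f-Cr^2$ and $\tilde h-Cr^2$ are concave in $r$.}

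\smallskip

The Dirichlet Laplacian generates an analytic semigroup. Integration over $\cO$
shows that the data belong to $\cD(1,\alpha,\gamma)$ under (B1), and to
$\cD(2,\alpha,\gamma)$ under (B1)--(B2). Take, for instance, $\alpha=3/4$ and
$\gamma=1/2$. Under (B1), Theorem \ref{th1} shows that $V(\cdot,\eta)$ is
$5/6$-H\"older on each interval $[0,T-\delta]$. Under (B1)--(B2) we have
$\mu=17/16$, so \eqref{L} holds, although the coefficients may be nowhere
differentiable in time.

Theorems \ref{th2} and \ref{th3} apply to the Dirichlet Laplacian as well. Their
coefficients are nonlocal, and we do not claim that the exponents are sharp
within the smaller class of pointwise coefficients considered in this section.

\end{document}
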